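# Intrinsic Distance and Learning Length in the Manifold of Fully Connected Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

Abstract— **The fully connected Boltzmann machines with $n$ neurons and no hidden units form a Riemannian manifold under the Fisher metric. Steepest descent learning in continuous time is known to follow an $m$-geodesic of this manifold. The present paper compares that trajectory with the shortest route. Any two machines are proved to lie at intrinsic distance at most $3\pi$, and the diameter of the manifold is proved to converge to $3\pi$ as $n\to\infty$. In contrast, for every large $n$ there is a target machine whose learning trajectory from zero weights has length at least $cn^{3/2}$. No trajectory is longer than $Cn^{3/2}\sqrt{\log n}$, so the exponent is exact.**

## I. Introduction

A learning rule moves a network through the family of all networks of the same architecture. Once this family has a metric, two global questions arise. How far apart can two networks be? How far does a network travel when it learns?

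Amari, Kurata, and Nagaoka [1] studied the Fisher metric on the manifold $B_n$ of Boltzmann machines. They distinguished its inner geometry, including the intrinsic distance between networks, from its position in the manifold $S_n$ of all distributions. They also proposed the rule now called natural gradient learning, and proved that its trajectory is an $m$-geodesic [1, Theorem 5]. They estimated neither the distance nor the length of the trajectory.

Geodesics have since been computed in two-parameter Ising families (Kumar *et al.* [2]), and the Fisher volume of spin models has been studied (Beretta *et al.* [3]). The closest work is that of Sharon and Kuhnle [4], who compare the length of the $m$-geodesic with the Riemannian distance, in the spirit of Nesterov and Todd [5]. They show that the ratio is at most $\pi/(2\sqrt2)$ on a full simplex such as $S_n$. The fastest growth they establish in dimension $N$ is $\Theta(\sqrt{\log N})$, for products of scale families and for Gaussian covariances. We know of no earlier determination of either quantity for $B_n$.

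The present paper treats fully connected machines without hidden units. The manifold of $n$ unconnected neurons has diameter $\pi\sqrt n$, and $S_n$ has diameter $\pi$. It will be proved that

$$\operatorname{diam}B_n\le3\pi,\qquad \lim_{n\to\infty}\operatorname{diam}B_n=3\pi .$$

The upper bound uses one neuron as a switch. The lower bound rests on a rigidity theorem with a sharp threshold: a machine must move a distance of nearly $\pi/2$ from the uniform distribution before it can give appreciable probability to a very rare set of states.

We then show that the longest learning trajectory has length $n^{3/2+o(1)}$. Since $B_n$ has dimension $N=n(n+1)/2$, the worst ratio in the sense of [4] is at least $cN^{3/4}$. Thus the trajectory theorem of [1] cannot be strengthened to say that learning follows a nearly shortest path.

## II. The Boltzmann Manifold

### A. Two Distances

We write states as $x\in\{-1,1\}^n$. Let $X(x)$ be the vector of all $x_i$ and $x_ix_j$, $i<j$. The manifold $B_n$ consists of the distributions

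$$p(x;w)=\exp\{w\cdot X(x)-\psi(w)\},\qquad w\in\mathbb R^N .$$

The machine with $w=0$ is the uniform distribution $u$. A *quadratic* means a polynomial of degree at most two. Constants $c,C>0$ never depend on $n$ and may change from line to line.

The Fisher metric is $ds^2=\sum_x dp(x)^2/p(x)$, so the map $p\mapsto2\sqrt p$ is an isometry into a sphere of radius 2. Define the affinity

$$\rho(p,q)=\sum_x\sqrt{p(x)q(x)} .$$

The distance in $S_n$ is $2\arccos\rho(p,q)$. The intrinsic distance $d(p,q)$ is the infimum of the lengths of piecewise smooth curves from $p$ to $q$ inside $B_n$. For every set $\mathcal E$ of states,

$$d(p,q)\ge2\arccos\rho(p,q)\ge2\left|\sqrt{p(\mathcal E)}-\sqrt{q(\mathcal E)}\right| .\tag{1}$$

### B. Learning Trajectories

Let $\eta(p)=E_p[X]$, let $H$ denote entropy, and let $D(q,p)=\sum q\log(q/p)$. We use the standard facts on exponential families described in [1]. For each positive distribution there is a unique machine with the same $\eta$, and it maximizes entropy among all distributions with that $\eta$.

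For a target $q\in B_n$, natural gradient learning in continuous time is

$$\dot w=g^{-1}\{\eta(q)-\eta(p)\},$$

where $g$ is the Fisher matrix. It decreases $D(q,p)$ and moves $\eta$ along the segment toward $\eta(q)$. This curve is the $m$-geodesic, and $L(p,q)$ denotes its length from the initial machine $p$.

If $\eta(p_t)$ is affine in $t$, then $H(t)=H(p_t)$ is concave, and

$$ds^2=-H''(t)\,dt^2,\qquad D(p_{t'},p_t)=H(t)-H(t')-(t-t')H'(t).\tag{2}$$

## III. Short Paths Between Machines

Changing a distribution on a rare event costs little length. Connections allow a machine to make such a change.

**Theorem 1:** For every $n$ and all $p,q\in B_n$, $d(p,q)\le3\pi$.

*Proof:* Since $B_1=S_1$, assume $n\ge2$. Choose a state $z$ with $p(x_1=z_1)\le1/2$ and $q(x_2=z_2)\le1/2$. Let $r_\lambda$ be the distribution on $\{x_1=z_1\}$ proportional to $p(x)e^{\lambda z\cdot x}$, and put

$$p_{\alpha,\lambda}=\cos^2\!\alpha\;p(\,\cdot\mid x_1=-z_1)+\sin^2\!\alpha\;r_\lambda,\qquad0<\alpha<\pi/2 .\tag{3}$$

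The function $\log(p_{\alpha,\lambda}/p)$ is a constant plus $(1+z_1x_1)$ times an affine function. Hence $p_{\alpha,\lambda}\in B_n$. On this surface,

$$ds^2=4\,d\alpha^2+\sin^2\!\alpha\,\operatorname{Var}_{r_\lambda}(z\cdot x)\,d\lambda^2 .$$

We have $p=p_{\alpha_0,0}$ with $\alpha_0\le\pi/4$. Decrease $\alpha$ to a small $\alpha_1$, increase $\lambda$ to $\Lambda$, and then increase $\alpha$ to $\pi/2-\alpha_1$. The length is at most $\pi/2+n\Lambda\alpha_1+\pi$.

Given $\varepsilon>0$, take $\Lambda$ large and then $\alpha_1$ small. Within length $3\pi/2+\varepsilon$ we reach a machine $p'$ with $p'(z)\ge1-\varepsilon$. Using the second neuron, we reach such a machine $q'$ from $q$.

Join these two machines by $p_t\propto(p')^{1-t}(q')^t$. Each $a_x(t)=\sqrt{p_t(x)/p_t(z)}$ is monotone in $t$. Moreover $a_z=1$, and $a_x\le\sqrt{\varepsilon/(1-\varepsilon)}$ for $x\ne z$. Since $\sqrt{p_t}=a/|a|$ and $|a|\ge1$, this curve has length at most $2^{n+1}\sqrt{\varepsilon/(1-\varepsilon)}$. Letting $\varepsilon\to0$ proves the theorem. ∎

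## IV. Rigidity and the Diameter

We now show that the detour of Section III is asymptotically optimal for a pair of weakly coupled machines.

### A. Weakly Coupled Machines

Divide the neurons into *cells* $\{1,2\},\{3,4\},\dots$, with one single neuron if $n$ is odd. For $0\le\tau\le1/2$, put

$$\mu_\tau(x)=2^{-n}\prod_{a\le n/2}(1+\tau x_{2a-1}x_{2a}).$$

This machine has weight $\operatorname{artanh}\tau$ inside each pair, and $\mu_0=u$. In this section, unmarked probabilities and expectations refer to $\mu=\mu_\tau$.

The cells are independent, and every state of a cell has probability at least $1/8$. The vector $x$ has mean zero and covariance between $I/2$ and $3I/2$. For a pair,

$$Ee^{v_1x_1+v_2x_2}=\cosh v_1\cosh v_2\,(1+\tau\tanh v_1\tanh v_2).$$

It follows that

$$Ee^{v\cdot x}\le e^{(1+\tau)|v|^2/2}.\tag{4}$$

Every quadratic has a unique expression

$$Q=Q_0+h\cdot x+\sum_ab_a(x_{2a-1}x_{2a}-\tau)+\tfrac12x^TAx,\tag{5}$$

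where $A$ is symmetric and $A_{ij}=0$ whenever $i$ and $j$ lie in the same cell. Terms belonging to different cells or pairs of cells are uncorrelated, so

$$\operatorname{Var}Q\le2\|Q\|^2,\qquad\text{where }\|Q\|^2=|h|^2+|b|^2+\|A\|_F^2 .\tag{6}$$

Here $\|\cdot\|_F$ is the Frobenius norm. We write $A_U$ for the principal submatrix on $U$.

If $p\in B_n$, then $Q=\log(p/\mu)$ is a quadratic with $Ee^Q=1$. Splitting $Ee^{Q/2}$ at $Q=\pm K$ and using the Cauchy–Schwarz inequality gives

$$\rho(p,\mu)\le\sqrt{\operatorname{Prob}\{|Q|\le K\}}+2e^{-K/2}.\tag{7}$$

### B. The Structure of a Concentrated Energy

By (7), we need to understand the quadratics for which

$$\operatorname{Prob}\{|Q|\le K\}\ge\delta,\tag{8}$$

where $K\ge1$ and $\delta>0$. In the next two lemmas, the constants depend only on $K$ and $\delta$. Setting aside a few influential variables is a familiar method in the study of polynomial threshold functions (see Meka, Nguyen, and Vu [6]).

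**Lemma 1:** If (8) holds, there is a union $T$ of at most $C$ cells such that $\|A_{T^c}\|_F\le C$.

This is deduced from a theorem of [6] in Appendix B.

**Lemma 2:** Suppose that (8) holds.

1) We have $\sum_a\min(1,b_a^2)\le C$.
2) If $\delta>1/2$, there is $\tau_0>0$ such that the following holds for $\tau\le\tau_0$. For some union $T$ of at most $C$ cells, $Q=F(x_T)+G$, where $G$ is the sum of the terms of (5) involving a neuron outside $T$, and $\|G\|\le C$.

*Proof:* Take $T$ from Lemma 1, and let $Q'=Q-\frac12x_{T^c}^TA_{T^c}x_{T^c}$. Given $x_T=s$, the function $Q'$ is a constant plus independent terms, one for each cell $a$ outside $T$. The coefficient vector of that term is

$$c_a(s)=\Big(\big(h_i+\textstyle\sum_{j\in T}A_{ij}s_j\big)_{i\in a},\;b_a\Big),$$

with $b_a=0$ for a single neuron. This vector is affine in $s$.

Put $\beta=\delta/3$ for part 1, and $\beta=(\delta-1/2)/3$ for part 2. By (6) and Chebyshev's inequality, $\operatorname{Prob}\{|Q'|\le K'\}\ge\delta-\beta$ for a constant $K'\ge K$. Call $s$ *good* if this event has conditional probability at least $\beta$ given $x_T=s$. The good states have total probability at least $\delta-2\beta>0$.

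The term of cell $a$ has standard deviation $|c_a(s)|$ under the uniform distribution. It therefore takes two values at least $2|c_a(s)|$ apart, each with probability at least $1/8$. The Kolmogorov–Rogozin inequality (Appendix A), with $\lambda_a=\min(1,|c_a(s)|)$ for the nonconstant terms, gives

$$\sum_a\min(1,|c_a(s)|^2)\le C\tag{9}$$

for every good $s$. Since $T$ is bounded, part 1 follows.

For part 2, choose $\tau_0$ so that the law of $x_T$ is at total variation distance less than $\beta$ from the uniform law. More than half of the states $s$ are then good. A hyperplane contains at most half of the vertices of a cube. Hence every $s$ is an affine combination of good states, with coefficients bounded in terms of $|T|$. So (9) holds for every $s$, with a larger constant.

Let $T'$ consist of $T$ and the boundedly many cells with $|c_a(s)|>1$ for some $s$. Averaging (9) uniformly over $s$ gives

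$$\sum_{i\notin T'}\Big(h_i^2+\sum_{j\in T}A_{ij}^2\Big)+\sum_{a\text{ outside }T'}b_a^2\le C .$$

All other coefficients involving a neuron outside $T'$ belong to $A_{T^c}$. Thus part 2 holds with $T'$. ∎

### C. The Rigidity Theorem

**Theorem 2:** For every $\varepsilon>0$ there are $\tau_0,\gamma,C>0$ such that, for all $n$, $0\le\tau\le\tau_0$, and $p\in B_n$,

$$\rho(p,\mu_\tau)\ge\frac1{\sqrt2}+\varepsilon\quad\Longrightarrow\quad E_{\mu_\tau}\big[(p/\mu_\tau)^{1+\gamma}\big]\le C .$$

*Proof:* All constants depend only on $\varepsilon$. By (7), $Q=\log(p/\mu)$ satisfies (8) with some $\delta>1/2$. Write $Q=F(x_T)+G$ as in Lemma 2.

Since $E[G\mid x_T]=0$ and $Ee^Q=1$, Jensen's inequality gives $\mu(x_T=s)e^{F(s)}\le1$. Hence $F\le C$. By (6) and (8), some $s^*$ has $F(s^*)\ge-C$. The restriction $G^*=G(s^*,\cdot)$ therefore satisfies

$$EG^*=0,\qquad Ee^{G^*}\le C_1 .\tag{10}$$

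Let $h^*$ be its vector of linear coefficients.

For $0<\kappa<1/2$, let $U$ be the union of those cells outside $T$ whose rows in $A_{T^c}$ all have norm at most $\kappa$. At most $C/\kappa^2$ cells lie outside $U$. We claim that, if $\kappa$ and $\tau_0$ are sufficiently small constants,

$$\lambda_{\max}(A_U)\le1-\kappa .\tag{11}$$

Suppose instead that $A_U$ has a unit eigenvector $v$ with eigenvalue $\lambda>1-\kappa$. The eigenvalue equation gives $|v_i|\le2\kappa$. Extend $v$ by zero to $T^c$, and choose its sign so that $h^*\cdot v\ge0$.

Fix a large $\Lambda$. For $0\le t\le\Lambda$, let $\nu_t$ make the cells outside $T$ independent, with laws

$$\tfrac14\{1+\tau x_ix_j+t(v_ix_i+v_jx_j)\},$$

or $\frac12(1+tv_ix_i)$ for a single neuron. These are positive when $\kappa$ is small. Below, $o(1)$ refers to $\kappa,\tau_0\to0$ with $\Lambda$ fixed, uniformly in $n$ and $t$.

Relative to $\mu$, a cell has density $1+\xi$, where

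$$E\xi=0,\qquad|\xi|\le8\Lambda\kappa,\qquad E\xi^2\le\frac{t^2(v_i^2+v_j^2)}{1-\tau}.$$

Expanding $(1+\xi)\log(1+\xi)$ gives $D(\nu_t,\mu)\le t^2/2+o(1)$. Under $\nu_t$, the mean of $x$ is $tv$ and the means of the products inside cells are unchanged. Hence

$$E_{\nu_t}G^*=t\,h^*\cdot v+\lambda t^2/2\ge t^2/2-o(1).$$

Now draw $t$ uniformly from $[0,\Lambda]$, and let $\nu$ be the resulting mixture. Given $t$, the variable $v\cdot x$ has mean $t$ and variance at most 2. Since a Gaussian maximizes differential entropy at fixed variance, the mutual information satisfies

$$I(t;x)\ge\log\Lambda-\tfrac12\log(4\pi e).$$

Also, $D(\nu,\mu)$ is the average of $D(\nu_t,\mu)$ minus $I(t;x)$. The Gibbs variational inequality and (10) yield

$$\log C_1\ge E_\nu G^*-D(\nu,\mu)\ge\log\Lambda-\tfrac12\log(4\pi e)-o(1).$$

This is false if we choose $\Lambda$ large and then $\kappa,\tau_0$ small. So (11) holds.

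Put $\gamma=\kappa/8$, and decrease $\tau_0$ so that $\tau_0\le\gamma$. Fix any state of the boundedly many neurons outside $U$. Then

$$Q=Q_1+\ell(x_U)+\tfrac12x_U^TA_Ux_U,$$

where the constant $Q_1$ is at most $C$, and $\ell$ is a sum of independent centered cell terms with $\|\ell\|\le C$. Hoeffding's lemma gives $Ee^{t\ell}\le e^{Ct^2}$ for all $t$. By Hölder's inequality, it remains to bound

$$E\exp\{\tfrac12(1+\gamma)^2x_U^TA_Ux_U\}.$$

The exponent is affine in each cell. By (4), replacing the cells one at a time by centered Gaussian vectors of covariance $(1+\tau)I$ can only increase the expectation. It is therefore at most

$$\prod_i(1-\sigma\lambda_i)^{-1/2},\qquad\sigma=(1+\gamma)^2(1+\tau),$$

where the $\lambda_i$ are the eigenvalues of $A_U$. By (11), $\sigma\lambda_i\le1-\kappa/2$. On the range $y\le1-\kappa/2$ we have $-\log(1-y)\le y+Cy^2$. Since $\sum\lambda_i=0$ and $\sum\lambda_i^2\le C$, the product is bounded. ∎

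The threshold $1/\sqrt2$ cannot be lowered. For $p=u$, the machine (3) has affinity at least $\cos\alpha/\sqrt2$ with $u$, while for large $\lambda$ it gives a single state probability close to $\sin^2\alpha$.

### D. The Diameter

**Theorem 3:** We have

$$\lim_{\tau\downarrow0}\ \liminf_{n\to\infty}\ d(u,\mu_\tau)=3\pi .$$

Consequently $\operatorname{diam}B_n\to3\pi$.

*Proof:* Fix $0<\varepsilon<1/4$. Take the constants of Theorem 2, and fix $0<\tau\le\tau_0$. Choose $M\ge1$ with $CM^{-\gamma}\le\varepsilon^2/4$, and put $\delta=\varepsilon/(2\sqrt M)$.

We first show that, for large $n$, no machine has affinity at least $\delta$ with both $\mu_0$ and $\mu_\tau$. Let $w_a$ be the weights inside the pairs of such a machine, and let $J=\operatorname{artanh}\tau$. By (7) and part 1 of Lemma 2,

$$\sum_a\big\{\min(1,w_a^2)+\min(1,(w_a-J)^2)\big\}$$

is bounded in terms of $\delta$. Each of its $\lfloor n/2\rfloor$ terms is at least $J^2/4$, which is impossible for large $n$.

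Take any curve in $B_n$ from $\mu_0$ to $\mu_\tau$. The times at which it has affinity at least $\delta$ with each endpoint form two disjoint nonempty closed sets. By connectedness, the curve contains a machine $p^*$ having affinity less than $\delta$ with both endpoints.

Let $\mu$ be either endpoint. Between $\mu$ and $p^*$, the curve passes through a machine $p$ with $\rho(p,\mu)=2^{-1/2}+\varepsilon$. By Theorem 2, the set $\{p>M\mu\}$ has $p$-probability at most $CM^{-\gamma}$. Splitting the affinity over this set and its complement gives

$$\rho(p,p^*)\le\sqrt{CM^{-\gamma}}+\sqrt M\,\rho(\mu,p^*)\le\varepsilon .$$

Apply (1) to the two pieces on each side of $p^*$. The length of the curve is at least

$$2\big\{2\arccos(2^{-1/2}+\varepsilon)+2\arccos\varepsilon\big\},$$

which tends to $3\pi$ as $\varepsilon\to0$. Theorem 1 gives the reverse inequality. ∎

## V. The Length of Learning

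### A. A Long Trajectory

**Theorem 4:** There is $c>0$ such that, for every sufficiently large $n$, some $q\in B_n$ satisfies

$$L(u,q)\ge cn^{3/2},\qquad\text{and hence}\qquad\frac{L(u,q)}{d(u,q)}\ge\frac{c}{3\pi}\,n^{3/2}.$$

Moreover, the learning machine $p$ covers length $cn^{3/2}$ before $D(q,p)$ falls below $cn$.

The construction has $m=\Theta(n)$ sets of states, called sectors, each of probability about $1/(2m)$. Learning is forced to rearrange one sector at a time, and to do so $\Theta(m)$ times per sector. Each rearrangement costs length of order $m^{-1/2}$.

The following lemma, proved in Appendix C, lets us describe the construction with a few real coordinates.

**Lemma 3:** Let $R=4^m$. Let $\Omega$ be a nonempty set of vectors having $m+1$ coordinates in $\{0,1\}$ and three coordinates in $[-1,1]\cap R^{-1}\mathbb Z$, the last of which is called $s$. Suppose that a Boolean circuit of size $O(m)$ decides membership in $\Omega$. Then, for every $n\ge Cm$, there are a set $\mathcal F\subset\{-1,1\}^n$ and an affine map $\varphi$ with the following properties.

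1) Some quadratic $V$ vanishes on $\mathcal F$ and satisfies $1\le V\le Cm$ at all other states.
2) Each coordinate of $\varphi$ is $O(1)$ at all states. The map sends $\mathcal F$ onto $\Omega$, and its fibers in $\mathcal F$ have a common size $\Phi$.
3) The mean of $X(x)$ over the fiber of $\xi$ is a vector-valued quadratic in $\xi$. Its coefficient $\mathbf e$ of $s^2$ satisfies $\|\mathbf e\|_1\le C_0$, for a constant $C_0\ge1$.

For a distribution $r$ on $\Omega$, let $\hat r$ be the distribution on $\mathcal F$ obtained by spreading each mass uniformly over its fiber. We write $r[f]=\sum_\xi r(\xi)f(\xi)$.

### B. The Target Machine

Call the binary coordinates $y,v_1,\dots,v_m$ and the real coordinates $a_0,a_1,s$. Write $a_j$ for $a_{j\bmod2}$, and $\langle v_j\rangle$, $\langle a_j\rangle$, etc., for the unit vectors.

Let $\mathcal T$ consist of $0$, the unit vectors other than $\langle s\rangle$, all sums of two distinct such vectors, and $-\langle a_0\rangle,-\langle a_1\rangle$. Let $\mathcal P$ be the span of the monomials of degree at most two that do not involve $s$, omitting the squares of binary coordinates.

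The space $\mathcal P$ has a Lagrange basis $(\ell_g)_{g\in\mathcal T}$, with $\ell_g(g')=1$ if $g=g'$ and $0$ otherwise. Explicitly, for a coordinate $b\neq s$, let $\Sigma_b$ be the sum of the coordinates other than $b$ and $s$. The basis polynomials are

- $bb'$ at $\langle b\rangle+\langle b'\rangle$;
- $b(1-\Sigma_b)$ at $\langle b\rangle$, for binary $b$;
- $b(b+1)/2-b\Sigma_b$ at $\langle b\rangle$, and $b(b-1)/2$ at $-\langle b\rangle$, for real $b$;
- one minus the sum of all these at $0$.

Their values and Lipschitz constants on $[-1,1]^{m+4}$ are bounded by a polynomial in $m$.

Remove the points $\langle v_j\rangle+\langle a_j\rangle$ and $\langle y\rangle+\langle v_j\rangle$, $1\le j\le m$, from $\mathcal T$, and call the remainder $\mathcal G$. This set will absorb small errors in the moments. Let $\Omega$ consist of $\mathcal G$ and the points

$$\begin{aligned}
\xi_{j,z}&=\langle y\rangle+\langle v_j\rangle+(z/R)\langle a_j\rangle,&&1\le j\le m,\quad z=0,\dots,2^m-1,\\
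\omega_j&=\langle v_j\rangle-\langle a_j\rangle+\langle v_{j-1}\rangle+R^{-1}\langle a_{j-1}\rangle,&&2\le j\le m,\\
\omega_1^\pm&=\langle v_1\rangle-\langle a_1\rangle\pm R^{-1}\langle s\rangle .
\end{aligned}$$

The $j$th *sector* is the set of the points $\xi_{j,z}$.

Membership in $\Omega$ is decided by a finite automaton scanning the binary coordinates, together with a bounded number of comparisons of $O(m)$-bit numbers. Thus Lemma 3 applies with $m=\lfloor n/C\rfloor$.

Let $r_0$ give mass $1/(2m)$ to each $\xi_{j,0}$ and spread mass $1/2$ uniformly on $\mathcal G$. For $0<t\le1$, let $p_t$ be the machine with the same $\eta$ as

$$(1-t)\hat r_0+tu .$$

This is an $m$-geodesic with $p_1=u$. Put

$$t_{j,k}=C_0R^{-j-2}2^k/m,\qquad1\le j\le m,\quad0\le k\le m .$$

The target is $q=p_{t_{m,0}}$. Learning runs through $p_t$ as $t$ decreases from $1$ to $t_{m,0}$.

### C. Proof of Theorem 4

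Call a quantity *negligible* if it is $O(m^C2^{-m})$. We denote such quantities by $\epsilon_m$. Fix $t=t_{j,k}$, which is negligible.

*1) Consequences of the moment equations:* Let $r$ be the image under $\varphi$ of the restriction of $p_t$ to $\mathcal F$, without normalization. We have $p_t(\mathcal F^c)\le E_{p_t}V=tE_uV=O(mt)$. If $f$ is a monomial of degree at most two, then $f\circ\varphi$ is a bounded quadratic in $x$. Hence

$$r[f]=r_0[f]+O(mt),\qquad r[s^2]\le tE_u[(s\circ\varphi)^2]\le Ct .\tag{12}$$

Let $\kappa_i$ be the mass of $\omega_i$, counting both points for $i=1$, and put $\kappa_{m+1}=0$. Let $M_i=\sum_z z\,r(\xi_{i,z})$. Taking $f=v_ia_i$ in (12) gives

$$\kappa_i=R^{-1}(M_i+\kappa_{i+1})+O(mt).\tag{13}$$

Thus every $\kappa_i$ is negligible. Also, $\xi_{i,z}$ is within $2^{-m}$ of $\xi_{i,0}$. Applying (12) to the polynomials $\ell_g$ shows that the masses of the sectors and of the points of $\mathcal G$ differ negligibly from their values under $r_0$.

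Since $\kappa_1=R^2r[s^2]$, iterating (13) gives

$$\sum_iR^{-i}M_i=\kappa_1+O(mt)\le CR^{-j}2^k/m .\tag{14}$$

Let $H_i$ be the conditional entropy of $z$ in sector $i$. For $i<j$, (14) makes the conditional mean of $z$ negligible, so $H_i$ is negligible. For $i>j$, we have $H_i\le m\log2$.

Put $H^*=\log\Phi+H(r_0)$. The entropy within each fiber is at most $\log\Phi$, and the contribution of $\mathcal F^c$ is negligible. The chain rule gives

$$H(p_t)\le H^*+\frac{H_j+(m-j)m\log2}{2m}+\epsilon_m .\tag{15}$$

*2) A competing distribution:* Define a measure $r_1$ on $\Omega$ as follows. It agrees with $r_0$ on $\mathcal G$ and gives each sector mass $1/(2m)$. In sector $i$, the integer $z$ is zero for $i<j$, uniform below $2^k$ for $i=j$, and uniform below $2^m$ for $i>j$. Determine the masses of the $\omega_i$ from (13) without its error term, giving equal masses to $\omega_1^+$ and $\omega_1^-$. The total mass of these last two points is then at most $R^{-j}2^k/m$.

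Put

$$r_2=r_1-\sum_{g\in\mathcal T}\big(r_1[\ell_g]-r_0[\ell_g]\big)\delta_g ,$$

where $\delta_g$ is the unit mass at $g$. At the points removed from $\mathcal T$, the polynomial $\ell_g$ is $v_ia_i$ or $yv_i$, and the correction is exactly zero. On $\mathcal G$ the corrections are negligible, while the masses are of order $m^{-2}$. So $r_2$ is a probability distribution on $\Omega$ that agrees with $r_0$ on $\mathcal P$.

Monomials of degree one in $s$ have mean zero by symmetry. Hence $r_2$ and $r_0$ have the same moments of degree at most two, except that

$$\sigma=r_2[s^2]\le t/C_0 .$$

By Lemma 3, $\eta(\hat r_2)=\eta(\hat r_0)+\sigma\mathbf e$. Since $\sigma\|\mathbf e\|_1\le t$, the function

$$u'(x)=2^{-n}\Big\{1-\frac{(1-t)\sigma}{t}\,\mathbf e\cdot X(x)\Big\}$$

is a probability distribution. The components of $X$ are centered and orthonormal under $u$, so $(1-t)\hat r_2+tu'$ has exactly the moments $\eta(p_t)$. By the maximum entropy property and concavity,

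$$H(p_t)\ge(1-t)H(\hat r_2)\ge H^*+\frac{k+(m-j)m}{2m}\log2-\epsilon_m .\tag{16}$$

*3) The scale of $z$:* By (14)–(16), the variable $z$ in sector $j$ has conditional mean at most $C_12^k$ and entropy $H_j\ge(k-1)\log2$. Fix an integer $b\ge4(C_1+3)$, and suppose $k\ge b$.

Consider the equal mixture of the uniform law on $0\le z<2^{k-b}$ and the law $2^{-k-1-\lfloor z/2^k\rfloor}$ on $z\ge0$. Bounding $H_j$ by the cross entropy with this mixture gives

$$H_j/\log2\le k+2+C_1-b\operatorname{Prob}\{z<2^{k-b}\}.$$

Together with Markov's inequality, this shows that, conditionally on sector $j$,

$$\operatorname{Prob}\{z<2^{k-b}\}\le\tfrac14,\qquad\operatorname{Prob}\{z\ge2^{k+b}\}\le\tfrac14 .\tag{17}$$

*4) Summing the lengths:* Let $k=b,3b,5b,\dots$, with $k+2b\le m$. Consider the event that $x\in\mathcal F$ lies over sector $j$ and has $z\ge2^{k+b}$. By (17), its probability is at most $(1+o(1))/(8m)$ at $t_{j,k}$ and at least $(3-o(1))/(8m)$ at $t_{j,k+2b}$. By (1), the trajectory between these parameters has length at least $1/(2\sqrt m)$ for large $m$.

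These parameter intervals have disjoint interiors, because $2^m<R$. At least $cm^2$ of them have $j\le m/2$. They contribute length at least $cm^{3/2}$.

Finally, (15) and (16) give

$$H(t_{j,k})=H^*+\tfrac12(m-j)\log2+O(1).$$

At $t=t_{j,1}$, concavity gives $tH'(t)\le2\{H(t)-H(t/2)\}=O(1)$. By (2),

$$D(q,p_t)\ge\tfrac12(m-j)\log2-O(1).$$

Take $j=\lfloor m/2\rfloor$. All the intervals counted above are traversed before this point, and the divergence decreases during learning. Since $m=\Theta(n)$ and $d(u,q)\le3\pi$, the theorem follows. ∎

### D. Optimality of the Exponent

The complementary estimate combines a standard sensitivity argument for linear programs (Cook *et al.* [7]) with a summation over scales similar to that used for cooling schedules (Štefankovič, Vempala, and Vigoda [8]).

**Theorem 5:** For $n\ge2$ and all $p,q\in B_n$, $L(p,q)\le Cn^{3/2}\sqrt{\log n}$.

*Proof:* Parameterize the $m$-geodesic affinely by $t\in[0,1]$. Given $t$ and $t'$, choose a signed measure $\nu$ of least $\ell_1$ norm such that $p_t+\nu$ is a distribution with moments $\eta(p_{t'})$.

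Consider the solutions of the same $N+1$ linear equations whose entries are zero or have the sign of the corresponding entry of $\nu$. This polyhedron is bounded. Otherwise, subtracting a small multiple of a recession direction would improve $\nu$.

Its vertices are supported on independent columns of a matrix with entries $\pm1$. Cramer's rule, applied to the vertices, gives $\|\nu\|_1\le2(N+2)!\,|t-t'|$. Since $|a\log a-b\log b|\le2\sqrt{|a-b|}$ on $[0,1]$, the maximum entropy property and symmetry give

$$|H(t)-H(t')|\le\Delta\sqrt{|t-t'|},$$

where $\Delta\ge2$ and $\log\Delta=O(n^2\log n)$.

For $t\le1/2$, integration by parts and concavity give

$$J(t):=-\int_0^tsH''(s)\,ds\le2H(t)-H(0)-H(2t)\le\min(2n,\,2\Delta\sqrt t).$$

By (2) and the Cauchy–Schwarz inequality, the length over $[a,b]$ is at most $\sqrt{J(b)\log(b/a)}$. The interval $[\Delta^{-2},1/2]$ therefore contributes $O(n^{3/2}\sqrt{\log n})$. The dyadic intervals below $\Delta^{-2}$ contribute $O(\sum_i2^{-i/4})=O(1)$. The other half of the curve is treated symmetrically. ∎

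## VI. Conclusions

The manifold of fully connected Boltzmann machines without hidden units has limiting diameter $3\pi$, three times that of the space in which it is embedded. Its longest natural gradient trajectories have length $n^{3/2+o(1)}$, even when learning starts from zero weights.

A factor $\sqrt{\log n}$ remains between Theorems 4 and 5. Theorem 5 bounds the length, and gives no upper bound on the ratio $L/d$ for nearby machines. The target of Theorem 4 is a worst case, with moments very close to the boundary. The short paths of Theorem 1 use the weights of the target, so they are not a learning algorithm. Sparse topologies and hidden units are not covered.

## Appendix

### A. Two Anticoncentration Inequalities

We use the following published results.

*Kolmogorov–Rogozin inequality* [9, Ch. III]: Let $\mathcal C(Y,\lambda)=\sup_y\operatorname{Prob}\{y\le Y\le y+\lambda\}$. For independent real variables $Y_a$ and $0<\lambda_a\le\lambda$,

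$$\mathcal C\Big(\sum_aY_a,\lambda\Big)\le C\lambda\Big\{\sum_a\lambda_a^2\big(1-\mathcal C(Y_a,\lambda_a)\big)\Big\}^{-1/2}.$$

*Quadratic Littlewood–Offord inequality* [6, Theorem 1.6]: Suppose that a multilinear quadratic in independent uniform signs has $r\ge2$ monomials of degree two, on disjoint pairs of variables, with coefficients of absolute value at least 1. Then it lies in any given interval of length 1 with probability at most $Cr^{-1/9}\sqrt{\log r}$.

### B. Proof of Lemma 1

Form a graph on the cells, giving the edge $ab$ the weight $\|A_{ab}\|_F^2$. For disjoint sets $U,V$ of cells, the total weight between them is $W(U,V)=\|A_{UV}\|_F^2$. Put $M=(16K)^2$.

Suppose that $U_1,V_1,\dots,U_r,V_r$ are disjoint and that $W(U_l,V_l)\ge M$ for every $l$. We first show that $r$ is bounded.

Draw $x$ and $x'$ independently from $\mu$. On each of the $2r$ sets, use an independent uniform sign to choose between $x$ and $x'$. Use $x$ elsewhere. The resulting state has law $\mu$. Given $x$ and $x'$, its value of $Q$ is a quadratic in the signs. The coefficient of the product of the signs of $U_l$ and $V_l$ is

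$$Y_l=\tfrac14(x-x')_{U_l}^TA_{U_lV_l}(x-x')_{V_l}.$$

The covariance of $x-x'$ is at least $I$, so $EY_l^2\ge W(U_l,V_l)/16$. By (4), $E(v\cdot(x-x'))^4\le C|v|^4$. Apply this first on $V_l$, and then on $U_l$ together with the Cauchy–Schwarz inequality. We obtain $EY_l^4\le CW(U_l,V_l)^2$. The Paley–Zygmund inequality now gives $\operatorname{Prob}\{|Y_l|\ge2K\}\ge c_0$, for an absolute constant $c_0>0$.

The $Y_l$ are independent. With probability $1-O(1/r)$, at least $c_0r/2$ of them satisfy $|Y_l|\ge2K$. Applying the quadratic Littlewood–Offord inequality to $Q/(2K)$ gives

$$\delta\le O(1/r)+O(r^{-1/9}\sqrt{\log r}).$$

So we may fix $r=r(\delta)$ for which no such system of sets exists.

Delete the vertices of a maximal matching among the edges of weight at least $M$. Fewer than $2r$ vertices are deleted, and all remaining edges have weight less than $M$.

Next, suppose that $r$ remaining vertices have weighted degree at least $D_0$. Take them as singletons $U_l$, and assign each other remaining vertex independently and uniformly to one of the $V_l$. Then $W(U_l,V_l)$ has mean at least $(D_0-rM)/r$ and variance at most $M$ times its mean. For a large constant $D_0$, Chebyshev's inequality and a union bound produce a forbidden system. Thus fewer than $r$ such vertices exist, and we delete them.

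Let $W$ be the total weight left. Assign the remaining vertices independently and uniformly to the $2r$ sets. Each $W(U_l,V_l)$ has mean $W/(2r^2)$. Its variance is at most $2D_0W$, because disjoint edges contribute independently. A sufficiently large $W$ would again produce a forbidden system. Hence $W\le C$, and we take $T$ to be the union of the deleted cells. ∎

### C. Proof of Lemma 3

*1) Encoding the real coordinates:* Let $Z$ be one of the three real coordinates. Choose $A_1,A_2,A_3\in\{0,\dots,R-1\}$ uniformly, subject to

$$A_1+A_2+A_3\equiv RZ\pmod R .$$

Put $\Sigma=1+(A_1+A_2+A_3)/R$ and $k=\Sigma-Z$. Then $k\in\{0,\dots,4\}$. Choose a uniform permutation $\pi$ of $\{1,2,3,4\}$, and let $c_i$ be the indicator of $\pi(i)\le k$. Every $Z$ has $24R^2$ encodings, and

$$Z=\Sigma-c_1-c_2-c_3-c_4 .\tag{18}$$

This is affine in the $c_i$ and the binary digits of the $A_i$, with bounded sum of absolute coefficients.

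For every $Z$, the $A_i$ are uniform and pairwise independent. Thus the first and second joint moments of their digits and of $\Sigma$ do not depend on $Z$. Given the $A_i$, the means of $c_i$ and of $c_ic_j$, $i\ne j$, are $k/4$ and $k(k-1)/12$. So all first and second moments of the digits and the $c_i$ are affine in $Z$, apart from a term $Z^2/12$ in each $E[c_ic_j]$, $i\neq j$.

Encode the three real coordinates independently. Call their digits, their $c_i$, and the $m+1$ binary coordinates the *public bits*. The first and second moments of the public bits are quadratics in $\xi\in\Omega$. The term $s^2$ occurs for only six pairs of bits.

Add bits describing the permutations, and the gate values of a NAND circuit of size $O(m)$ that checks the encoding and membership in $\Omega$. The valid assignments form a set $\mathcal W$ that maps onto $\Omega$ with equal fibers. It is defined by $O(m)$ equations over $\mathbb F_2$, each of degree at most two in at most three bits.

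*2) Hiding the other bits:* We adapt the secret sharing idea of private circuits (Ishai, Sahai, and Wagner [10]) and the use of consistent local views (Ishai *et al.* [11]).

Write each bit as the sum over $\mathbb F_2$ of five *shares*. Each equation becomes $f_1+\dots+f_k=0$, where $k$ is bounded and each $f_i$ involves at most two shares. Add zero terms so that $k\ge3$. For this equation, introduce a bit $e_{ij}$ on every edge of the complete graph on $k$ vertices, and require

$$\sum_{j\ne i}e_{ij}=f_i,\qquad i=1,\dots,k .\tag{19}$$

On a connected graph, such a system is solvable exactly when the right sides sum to zero, and the number of solutions is then constant. The extended assignments therefore map onto $\mathcal W$ with equal fibers.

Introduce three kinds of *registers*:

- one for each share;
- one for each public bit, holding its five shares;
- one for each equation in (19), holding its edge bits and shares, and taking only values that satisfy that equation.

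There are $O(m)$ registers, each with a bounded number of values.

Fix a point of $\mathcal W$, extend it uniformly, and consider any two registers. Given all the shares, their edge bits are uniform subject to their own equations (19). Indeed, deleting at most two vertices from the complete graph leaves a nonempty connected graph, so all such choices have equally many extensions.

The two registers together hold at most four shares of any bit, unless one of them is the five-share register of that bit. Any four shares are uniform whatever the value of the bit, and different bits are shared independently. Hence the joint law of the two registers depends only on the public bits whose five-share registers are among them.

*3) Passing to neurons:* Represent each register by one neuron for each of its values. In $0/1$ notation, let $V$ be the sum of the following penalties:

- $(\text{number of active neurons}-1)^2$ for each register;
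- the product of two neurons that represent inconsistent values.

For the second kind, compare each copy of a share with the register of that share, and compare the two copies of each edge bit. There are $O(m)$ bounded, nonnegative, integer penalties. Leave any remaining neurons unconstrained, and let $\mathcal F$ be the zero set of $V$. This gives property 1.

On $\mathcal F$, each public bit is a sum of boundedly many neurons. Substituting these sums into the binary coordinates and into (18) defines $\varphi$, and gives property 2.

Given a point of $\mathcal W$, the mean of $x_i$ or $x_ix_j$ is a function of at most two public bits $b,b'$. It is thus a combination of $1,b,b',bb'$ with bounded coefficients. The term $bb'$ occurs only if the two neurons belong to the five-share registers of $b$ and $b'$. Averaging over the encodings of $\xi$ gives a quadratic in $\xi$. Only boundedly many pairs of neurons acquire a term in $s^2$, each with a bounded coefficient. This gives property 3. ∎
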